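# A direct proof of the envelope theorem for concave continuous-time models with binding constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Rincón-Zapatero and Santos on the differentiability of the value function in concave infinite-horizon problems with binding constraints. The setting is theirs: the optimal state stays in the interior of the state space, the binding constraints satisfy a rank condition and generate a fundamental matrix, and this matrix obeys an asymptotic condition. The proof compares the optimal path with one explicit perturbation. It uses finite-dimensional convexity and monotone convergence, and needs no multipliers, costate equation or duality in function spaces. The integral formula for the derivative follows under their second asymptotic condition.

## 1. Introduction

This paper is concerned with the envelope theorem for concave infinite-horizon problems in continuous time. Benveniste and Scheinkman [1] proved that the value function is differentiable when the optimal path starts in the interior of the feasible set. Irreversible investment, borrowing limits and cash-in-advance requirements can all place the path on the boundary. Building on their work in discrete time [2], Rincón-Zapatero and Santos [3, Theorem 3.2] obtained differentiability, and a formula for the derivative, for such paths under a rank condition and conditions at infinity. Our purpose is to give an elementary proof of their theorem.

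The proof in [3] is dual. It pairs weighted $L^1$ and $L^\infty$ spaces, invokes Rockafellar's description of the subdifferential of an integral functional, computes two adjoint operators, and applies infinite-dimensional sum and chain rules. It then represents normal vectors by multipliers, eliminates the multipliers, and solves the resulting costate equation.

We know of no other proof in the same generality. The closest results come from the theory of differential inclusions. For a Lipschitz inclusion, Filippov's theorem shows that solutions of the linearized inclusion are limits of feasible variations [4, Chapter 10]. Cannarsa, Frankowska and Scarinci [5] propagate subgradients of the value function along optimal paths of a finite-horizon problem with compact velocity sets and a sufficiently regular Hamiltonian. Frankowska and Sagara [6] do so over an infinite horizon, assuming a Lipschitz integrand, bounded Lipschitz velocity sets and an interiority condition. These works allow nonconcave problems, but their hypotheses are not implied by those of [3].

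We return to the method of [1], which is to compare the optimal path with a feasible perturbation. The obstacle is that a variation tangent to the binding constraints need not be feasible for any step size. We repair it by an explicit rule. At most dates its velocity is tilted slightly toward an interior point of the feasible set. At the few remaining dates the velocity points straight at that interior point. Concavity then gives both feasibility and a bound on the payoff. This is Lemma 3.1, and the theorem follows from it in a few lines.

Tilting toward an interior point is the usual Slater argument. Treating a small set of bad dates separately is a classical device in proofs of the Euler equation (cf. [7, Chapter 2]). Our contribution is to combine the two so that they replace the dual argument. The matrices $G$ and $\Phi$, the asymptotic conditions and the final comparison of diameters are taken from [3].

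Section 2 states the problem and the assumptions. Section 3 contains the proof, followed by two examples on the role of the hypotheses. Section 4 concludes.

## 2. The optimization problem

### 2.1. Mathematical setting

Vectors and gradients are columns. We use the maximum norm $|\cdot|$ on $\mathbb R^n$, so that the closed unit ball $\mathbb B$ is a cube. The results do not depend on this choice, nor on that of the matrix norm $\|\cdot\|$. An *arc* is a locally absolutely continuous function. The discount factor is $\beta(s,t)=\exp(-\int_t^s\delta)$, where $\delta\ge0$ is bounded and measurable.

We use the following textbook facts [8, Theorems 23.4 and 25.1, Corollary 13.1.1]. If $f$ is finite and concave on an open convex subset of $\mathbb R^n$, then its superdifferential $\partial f(x)$ is nonempty, compact and convex, and

$$\lim_{\varepsilon\downarrow0}\frac{f(x+\varepsilon h)-f(x)}{\varepsilon}=\min_{\xi\in\partial f(x)}h\cdot\xi .$$

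The function is differentiable at $x$ exactly when $\partial f(x)$ is a singleton. Finally, two nonempty compact convex sets satisfy $A\subseteq B$ if $\min_{\xi\in A}h\cdot\xi\ge\min_{\xi\in B}h\cdot\xi$ for every $h$.

### 2.2. The value function

For $t\ge0$ let

$$V(t,x_0)=\sup\int_t^\infty \ell(x(s),\dot x(s))\,\beta(s,t)\,ds. \tag{1}$$

The supremum is over the arcs with $x(t)=x_0$ and $(x,\dot x)\in\Omega$ a.e. for which the integral is defined in the extended reals.

**(A1)** The sets $X\subseteq\mathbb R^n$ and $\Omega\subseteq\mathbb R^{2n}$ are convex and have interior points. Every $x\in X$ admits some $u$ with $(x,u)\in\Omega$.

**(A2)** The return $\ell$ is concave on $\Omega$ and $C^1$ near $\Omega$.

**(A3)** For all $t\ge0$ and $x_0\in\operatorname{int}X$, the supremum in (1) is finite and attained.

From now on we fix $t\ge0$, a state $x_0\in\operatorname{int}X$ and an optimal arc $x^*$ from $(t,x_0)$. We write $z(s)=(x^*(s),\dot x^*(s))$ and $\beta(s)=\beta(s,t)$, and we often omit the argument $s$.

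### 2.3. Regularity conditions

**(IS)** $x^*(s)\in\operatorname{int}X$ for all $s\ge t$.

**(LI)** $\Omega=\{(x,u):g^i(x,u)\ge0,\ i=1,\dots,m\}$, with each $g^i$ of class $C^1$ near $\Omega$. For almost every $s$, the rows of $D_2g_\sigma(z(s))$ are linearly independent.

Here $\sigma=\sigma(s)=\{i:g^i(z(s))=0\}$ is the set of binding constraints, and $D_1g_\sigma$, $D_2g_\sigma$ are their Jacobians in $x$ and in $u$. Evaluating at $z(s)$, put

$$G(s)=-D_1g_\sigma^\top\,(D_2g_\sigma D_2g_\sigma^\top)^{-1}D_2g_\sigma ,$$

with $G(s)=0$ if no constraint binds. Then

$$D_1g_\sigma+D_2g_\sigma\,G^\top=0 . \tag{2}$$

**(F)** $G$ is locally integrable on $[t,\infty)$.

Under (F), the linear system $\dot\Phi=\Phi G$, $\Phi(t)=I_n$, has a unique locally absolutely continuous solution, and every $\Phi(s)$ is invertible.

Condition (F) does not narrow the theorem of [3]. That theorem is stated in terms of the invertible fundamental matrix $\Phi$, and whenever this matrix exists, $G=\Phi^{-1}\dot\Phi$ is locally integrable. In [3, Section 2.3], (F) is presented as a consequence of (LI). We list it separately because that implication can fail; see Section 3.3.2.

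## 3. Results

Conditions (A1)–(A3), (IS), (LI) and (F) are assumed in Sections 3.1 and 3.2.

### 3.1. Preliminaries

A convex combination of optimal arcs is feasible and earns at least the same combination of their payoffs. Hence $V(s,\cdot)$ is concave on $\operatorname{int}X$. Its discounted directional derivative at $x^*(s)$ is

$$M(s,h)=\beta(s)\min\{h\cdot\xi:\ \xi\in\partial V(s,x^*(s))\},$$

which is Lipschitz and positively homogeneous in $h$.

Let $L=\ell$ on $\Omega$ and $L=-\infty$ elsewhere, and set

$$Q_\varepsilon(s;h,v)=\frac{L\big(z(s)+\varepsilon(h,v)\big)-L(z(s))}{\varepsilon},\qquad\varepsilon>0 .$$

Since $L$ is concave, $Q_\varepsilon$ is concave in $(h,v)$ and can only increase as $\varepsilon$ decreases. Also, $L$ lies below an affine function, so the integrals in the next two displays are defined in $[-\infty,\infty)$.

Let $t\le a<b<\infty$, and let $x$ be an arc on $[a,b]$ with endpoints in $\operatorname{int}X$. Continuing it optimally after $b$ shows that

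$$\beta(a)V(a,x(a))\ge\int_a^bL(x,\dot x)\,\beta\,ds+\beta(b)V(b,x(b)).$$

Equality holds for $x^*$, because every tail of an optimal arc is optimal. Take $x=x^*+\varepsilon'w$, subtract the equality for $x^*$, and divide by $\varepsilon'$. Use $Q_{\varepsilon'}\ge Q_\varepsilon$ for $\varepsilon'\le\varepsilon$, and let $\varepsilon'\downarrow0$. For every arc $w$ and every $\varepsilon>0$, this gives

$$M(a,w(a))\ge\int_a^bQ_\varepsilon(s;w,\dot w)\,\beta\,ds+M(b,w(b)). \tag{3}$$

### 3.2. Differentiability with binding constraints

For a variation tangent to the binding constraints, the difference quotient in (3) may be replaced by the derivative of $\ell$.

**Lemma 3.1.** *Let $y$ be an arc on $[t,\infty)$ such that, for almost every $s$,*

$$Dg^i(z)\cdot(y,\dot y)=0\quad\text{for all } i\in\sigma(s). \tag{4}$$

*Then $c=D\ell(z)\cdot(y,\dot y)$ is locally integrable, and for $t\le a<b<\infty$,*

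$$M(a,y(a))\ge\int_a^bc\,\beta\,ds+M(b,y(b)). \tag{5}$$

**Proof.** Both conclusions pass from adjacent intervals to their union. By compactness, it suffices to prove them for all intervals $I=[a,b]$ in some neighborhood, relative to $[t,\infty)$, of a given date $s_0$. By homogeneity we may assume that $|y|\le1/2$ on $I$.

*Step 1: an inward velocity.* Take $(x_1,u_1)\in\operatorname{int}\Omega$. By (IS), $x^*(s_0)=\theta x_1+(1-\theta)x_2$ for some $x_2\in X$ and $0<\theta<1$. Choose $u_2$ with $(x_2,u_2)\in\Omega$, and let $\bar u=\theta u_1+(1-\theta)u_2$. Then $(x^*(s_0),\bar u)\in\operatorname{int}\Omega$. Hence, for some $r>0$,

$$K=(x^*(s_0)+2r\mathbb B)\times\{\bar u\}\subset\operatorname{int}\Omega .$$

Put $d=(\bar u-\dot x^*)/r$. Take the neighborhood of $s_0$ so small that $|x^*-x^*(s_0)|\le r$ on it and the integral of $|d|$ over it is at most $1/2$. For almost every $s\in I$ and all $\zeta\in\mathbb B$, we then have

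$$z+r(\zeta,d)\in K\qquad\text{and}\qquad Q_r(s;\zeta,d)>-k, \tag{6}$$

where $k=(1+\max_K|\ell|+|\ell(z)|)/r$. The function $k$ is integrable on $I$ because $x^*$ has a finite payoff.

*Step 2: the good dates.* Fix $0<\eta\le1/2$. Consider a vector $\zeta\in\mathbb B$ and a date $s\in I$ outside the exceptional null sets.

If $i\in\sigma(s)$, the affine function $p\mapsto Dg^i(z)\cdot(p-z)$ is nonnegative on the convex set $\Omega$. It is nonconstant by (LI), so it is positive on $\operatorname{int}\Omega$. By (6), $Dg^i(z)\cdot(\zeta,d)>0$. In view of (4), every binding constraint therefore has a positive derivative in the direction $(y+\eta\zeta,\dot y+\eta d)$. Small steps in this direction stay in $\Omega$, and concavity gives

$$\lim_{\varepsilon\downarrow0}Q_\varepsilon(s;y+\eta\zeta,\dot y+\eta d)=c+\eta\,D\ell(z)\cdot(\zeta,d)\ \ge\ c+\eta\,Q_r(s;\zeta,d)\ >\ c-\eta k .$$

For $j=1,2,\dots$, let $E_j$ be the set of dates $s\in I$ at which

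$$Q_{r/j}(s;y+\eta\zeta,\dot y+\eta d)\ge c-\eta k\quad\text{for all }\zeta\in\mathbb B. \tag{7}$$

By concavity, (7) need only be checked at the $2^n$ vertices of $\mathbb B$. So the sets $E_j$ are measurable, and they increase to a set of full measure in $I$.

*Step 3: the perturbation.* Let $E=E_j\cap\{c\ge-N\}$. For all sufficiently large $j$ and $N$,

$$\int_{I\setminus E}\big(|d-\dot y|+k\big)\,ds\le\eta/2 . \tag{8}$$

Define an arc $w$ on $I$ by

$$w(a)=y(a),\qquad \dot w=\begin{cases}\dot y+\eta d&\text{on }E,\\ d&\text{on }I\setminus E.\end{cases}$$

Then $|w-y|\le\eta\int_I|d|+\eta/2\le\eta$ throughout $I$. Thus $w\in y+\eta\mathbb B\subseteq\mathbb B$. Using (7) on $E$ and (6) off $E$, we get

$$Q_{r/j}(s;w,\dot w)\ge\begin{cases}c-\eta k&\text{on }E,\\ -k&\text{a.e. on }I\setminus E.\end{cases}$$

Insert this in (3), and use (8), the bound $\beta\le1$ and the Lipschitz continuity of $M(b,\cdot)$. The result is

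$$\int_Ec\,\beta\,ds\le M(a,y(a))-M(b,y(b))+C\eta, \tag{9}$$

where $C$ does not depend on $\eta$, $j$ or $N$.

Let $j\to\infty$. By monotone convergence, (9) holds with $E=I\cap\{c\ge-N\}$. Hence the positive part of $c$ is integrable on $I$. The same argument applied to $-y$ shows that the negative part is integrable. Letting $N\to\infty$ and then $\eta\downarrow0$ proves (5). $\square$

We apply the lemma to the variations generated by $\Phi$. Define

$$P(s)=\beta(s)\,\Phi(s)\,\partial V(s,x^*(s)),\qquad \psi(s)=\beta(s)\,\Phi(s)\big(D_1\ell(z(s))+G(s)D_2\ell(z(s))\big).$$

**Proposition 3.1.** *The function $\psi$ is locally integrable, and for $t\le a<b<\infty$,*

$$P(a)\subseteq\int_a^b\psi\,ds+P(b). \tag{10}$$

**Proof.** For $h\in\mathbb R^n$ let $y=\Phi^\top h$. Then $\dot y=G^\top y$, so (4) follows from (2). For this arc, $c\beta=h\cdot\psi$ and $M(s,y(s))=\min_{p\in P(s)}h\cdot p$. By Lemma 3.1, $h\cdot\psi$ is locally integrable and

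$$\min_{p\in P(a)}h\cdot p\ \ge\ \int_a^bh\cdot\psi\,ds+\min_{p\in P(b)}h\cdot p .$$

Since $h$ is arbitrary and the sets are compact and convex, (10) follows. $\square$

The next statement contains Theorem 3.2 of [3], where (11) is assumed with an upper limit. Let $\Delta(T)$ be the diameter of $\partial V(T,x^*(T))$.

**Theorem 3.1.** *Let* (A1)–(A3), (IS), (LI) *and* (F) *hold, and suppose that*

$$\liminf_{T\to\infty}\ \beta(T,t)\,\|\Phi(T)\|\,\Delta(T)=0. \tag{11}$$

*Then $V(s,\cdot)$ is differentiable at $x^*(s)$ for every $s\ge t$. In particular, $V(t,\cdot)$ is differentiable at $x_0$. If in addition*

$$\lim_{T\to\infty}\beta(T,t)\,\Phi(T)\,\xi(T)=0\quad\text{for }\xi(T)\in\partial V(T,x^*(T)), \tag{12}$$

*then the following improper integral converges, and*

$$DV(t,x_0)=\int_t^\infty\Phi(s)\Big(D_1\ell(x^*(s),\dot x^*(s))+G(s)D_2\ell(x^*(s),\dot x^*(s))\Big)\beta(s,t)\,ds. \tag{13}$$

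**Proof.** Fix $s\ge t$. By (10), for every $T>s$,

$$\operatorname{diam}P(s)\le\operatorname{diam}P(T)\le C_0\,\beta(T,t)\,\|\Phi(T)\|\,\Delta(T),$$

where $C_0$ depends only on the norms. By (11), $P(s)$ is a singleton. Since $\Phi(s)$ is invertible, so is $\partial V(s,x^*(s))$, which proves differentiability. Inclusion (10) now reads

$$DV(t,x_0)=\int_t^T\psi\,ds+\beta(T,t)\,\Phi(T)\,DV(T,x^*(T)).$$

Under (12) the last term tends to zero, and (13) follows. $\square$

**Remark 3.1.** The proof also covers the two relaxations of smoothness mentioned in [3].

First, under their condition (A2′), $\ell$ is concave and continuous on $\Omega$ and $C^1$ in its interior, and the optimal path spends a null set of dates at boundary points where $\ell$ has no derivative. This suffices, because we differentiate $\ell$ only at $z(s)$ for almost every $s$. The map $D\ell(z(\cdot))$ is still measurable, since it is determined by limits of difference quotients toward $2n+1$ fixed affinely independent points of $\Omega$.

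Second, the $g^i$ need only be smooth near the part of $\Omega$ lying over $\operatorname{int}X$, because they too are differentiated only at the points $z(s)$.

### 3.3. Two counterexamples

Neither example is needed for the proof. In both we take $t=0$ and $\delta=1$.

#### 3.3.1. The role of condition (11)

Let $n=1$, $X=(-\infty,1]$, $\ell(x,u)=u-2x$ and

$$\Omega=\{(x,u):x\le1,\ 0\le2x-u\le2\}.$$

In terms of the control $v=2x-\dot x\in[0,2]$, the payoff is $-\int_0^\infty e^{-s}v\,ds$. For $x_0\le0$ the choice $v=0$ is optimal.

For $0<x_0<1$, the bound $x\le1$ forces $\int_0^\infty e^{-2s}v\,ds\ge x_0$. Define $\tau$ by $1-e^{-2\tau}=x_0$, and let $v^*=2$ before $\tau$ and $v^*=0$ afterwards. This control meets the integral bound with equality, and its arc is $x^*(s)=\max\{1-e^{2(s-\tau)},0\}$. Every feasible $v$ satisfies $(e^s-e^\tau)(v-v^*)\ge0$, so

$$\int_0^\infty e^{-s}(v-v^*)\,ds\ge e^\tau\int_0^\infty e^{-2s}(v-v^*)\,ds\ge0 .$$

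Thus $v^*$ is optimal, and $V(s,x)=2\sqrt{1-\max\{x,0\}}-2$ on $\operatorname{int}X$.

Exactly one constraint binds along $x^*$ at almost every date, with $G=2$ and $\psi=0$. All the conditions of Section 2 hold, but (11) fails. The value function is differentiable at $x_0$ and has a kink at $x^*(\tau)=0$. Indeed,

$$P(0)=\{-e^\tau\},\qquad P(T)=[-e^T,0]\quad\text{for }T\ge\tau .$$

So inclusion (10) can be strict, and differentiability at the initial state does not by itself propagate forward. In [3, Remark 3.2 and Eq. (14)], differentiability at later dates is deduced from a one-to-one correspondence between superdifferentials. The example shows that this correspondence does not follow from the standing assumptions. The theorem itself is unaffected, since our proof applies (11) at each date.

#### 3.3.2. The role of condition (F)

Let $n=2$, $X=\mathbb R^2$, $\ell=0$, $g^1=u_2$ and $g^2=u_2+x_1-u_1^2$, where subscripts denote coordinates. Conditions (A1)–(A3) and (IS) hold, and every feasible arc is optimal. Along $x^*(s)=(s^2/4,0)$ both constraints bind, and for $s>0$,

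$$D_2g=\begin{pmatrix}0&1\\-s&1\end{pmatrix},\qquad G(s)=\begin{pmatrix}1/s&0\\0&0\end{pmatrix}.$$

Hence (LI) holds and (F) does not. No continuous solution of $\dot\Phi=\Phi G$ satisfies $\Phi(0)=I_2$, so conditions (11) and (12) cannot even be stated.

## 4. Concluding remarks

The theorem of Rincón-Zapatero and Santos reduces to the single inequality (5), which we obtain from the principle of optimality and one perturbation given by a two-line formula. The function spaces, integral functionals, adjoint operators, multipliers and costate equation of [3] are not needed. Nor are Filippov's theorem and the measurable selections on which linearization of a differential inclusion usually rests.

The construction also shows why no uniformity in time is required. The optimal velocity may be unbounded, the set of binding constraints may change on an arbitrary measurable set of dates, and slack constraints may come arbitrarily close to binding. The dates at which this causes trouble fall into the small set $I\setminus E$, where concavity bounds the loss by the integrable function $k$. For the same reason, local integrability of the integrand in (13) comes out of the proof and need not be assumed.
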